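# Random Fourier phases identify nonlinear mixtures of coloured sources with dependent amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separation of brain rhythms by independent component analysis (ICA) of short-time Fourier transforms is built on linear mixing and independent sources. We show that identifiability needs neither, provided that the Fourier phases of the sources are independent and uniform given their magnitudes. The magnitudes may have any continuously differentiable joint density. Consider a noise-free, instantaneous, invertible real-analytic mixture, finite variances, and windows of at least ten samples. We prove that if at most one source is white, every real-analytic unmixing whose outputs have random phases recovers the sources up to an affine map. This map reduces to order, scale and offset precisely when no two sources form a spherically symmetric pair. No auxiliary variable is used, and the sources may have identical spectra. Stronger colour conditions give corresponding results for non-analytic mixing and, up to an affine map, for sources coupled with phase lags.

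*Key words:* nonlinear independent component analysis, identifiability, dependent sources, Fourier phase, brain rhythms

## 1. Introduction

Spontaneous EEG and MEG recordings come without a stimulus sequence, so any decomposition into sources must be justified by the statistics of the signals alone. Hyvärinen et al. (2010) proposed to look for these statistics in short-time Fourier transforms. Their method, Fourier-ICA, treats the coefficients as complex variables with random phases and maximizes the sparseness of their magnitudes. They proved that its kurtosis version separates linear mixtures of independent Gaussian sources with linearly independent spectra. They also suggested that practical errors may come mostly from violations of independence and linearity.

Both violations matter. The envelopes of rhythms in different brain areas are correlated (Hipp et al., 2012). Moreover, the latent variables of interest need not be linearly related to the measurements, which has motivated nonlinear ICA of MEG (Zhu et al., 2023).

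The difficulty is that nonlinear mixtures are not identifiable in general, even for independent sources (Hyvärinen and Pajunen, 1999). The usual remedies assume independence of entire time courses, or an observed variable which modulates the sources. Neither is natural for resting activity with dependent envelopes.

Here, we show that the randomness of the phases can take the place of these assumptions. Intuitively, a nonlinearity creates sum and difference frequencies whose phases are tied to those of their parents. It is not obvious that such coupling must be visible. For white Gaussian sources it can cancel exactly, and we leave the joint density of the magnitudes unknown, which gives a great deal of freedom for cancellation. Our main result is that, for real-analytic maps and under the regularity conditions of Section 2, cancellation requires at least two white sources.

The proof has three parts: 1) we examine the density at windows which are symmetric in time, 2) we show that the resulting linear equations force every coloured source to be recovered linearly, and 3) we treat one possible white source by optimal transport. The theorems and proofs are collected in the Appendix.

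## 2. Model

### 2.1. Nonlinear mixing of random-phase sources

Consider one window of $N\ge 10$ samples of $n$ sources, $s(\tau)\in\mathbb R^n$, with the time index $\tau$ taken modulo $N$. We observe

$$x(\tau)=F(s(\tau)), \tag{1}$$

where $F$ is an unknown diffeomorphism from $\mathbb R^n$ onto a submanifold of the sensor space. A candidate unmixing is a diffeomorphism $g$ from that manifold onto $\mathbb R^n$. Its output is

$$y(\tau)=h(s(\tau)),\qquad h=g\circ F, \tag{2}$$

which we abbreviate as $y=h(s)$.

Put $\omega_f=2\pi f/N$ and $M=\lfloor (N-1)/2\rfloor$, and define

$$\hat s_{j,f}=N^{-1/2}\sum_\tau s_j(\tau)e^{-i\omega_f\tau}.$$

The coefficients at $f=0$, and at $f=N/2$ for even $N$, are real. We collect them in a vector $m$. The coefficients at $f=1,\dots,M$ have phases and energies $I_{j,f}=|\hat s_{j,f}|^2$, and the remaining ones are their conjugates.

A window has **random phases** if its law is unchanged when the coefficients $\hat s_{j,f}$, $1\le f\le M$, are multiplied by arbitrary constants of modulus one. For a window with a density, this means that

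$$p(s)=P(m,I) \tag{3}$$

for some function $P$.

Call a window *regular* if none of its Fourier coefficients vanishes, and let $\mathcal D$ be the open set of values $(m,I)$ of regular windows. The sources follow the **random-phase model** if (3) holds with $P$ continuously differentiable on $\mathcal D$. The function $P$ need not factorize over sources or frequencies. It may vanish in places, and it may have cusps or poles at zero coefficients, as sparse densities often do.

We ask which maps $h$ give an output that again has random phases. This is the identifiability problem: any other model on the same manifold which explains the data supplies such a map.

### 2.2. Colour and identifiability

Two degeneracies have to be considered. Source $j$ is **white** if

$$\frac{\partial P}{\partial I_{j,1}}=\dots=\frac{\partial P}{\partial I_{j,M}} \tag{4}$$

throughout $\mathcal D$. Equivalently, $P$ depends on the energies of that source only through their sum. These energies are then exchangeable, so a source whose mean spectrum varies over $f=1,\dots,M$ is not white. A source is **nowhere white** if (4) holds on no non-empty open subset of $\mathcal D$.

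Sources $i\neq j$ form a **spherical pair** if, for some constant $\kappa>0$, the function $P$ depends on their energies only through the sums $\kappa I_{i,f}+I_{j,f}$, $f=1,\dots,M$.

Suppose that the sources follow the random-phase model, that the output has random phases, and that both have finite variances. Theorems 1 and 2 give the following conclusions.

1. If $h$ is real-analytic and at most one source is white, then $h$ is affine.
2. The same holds for $h$ of class $C^2$, if $P>0$ and at least $n-1$ sources are nowhere white.
3. Affine solutions other than reordering, rescaling and shifting the sources exist if and only if there is a spherical pair.

The colour and pair conditions concern only the true sources, and the window length does not grow with $n$. The conclusion also excludes the componentwise nonlinear distortions which nonlinear ICA usually leaves undetermined.

### 2.3. Sources with phase lags

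Fourier-ICA uses a complex mixing matrix to describe networks whose parts oscillate with a lag. The phases of such parts are not independent. We therefore also consider **shared random phases**. This means that the law is unchanged when each *vector* $\hat s_f\in\mathbb C^n$, $1\le f\le M$, is multiplied by a scalar of modulus one. Coherence and phase lags between sources are now unrestricted.

Suppose that $p$ is positive and three times continuously differentiable near the constant window with value $c\in\mathbb R^n$. For perturbations $z$ whose real coefficients vanish, the symmetry gives

$$\log p(c+z)=\log p(c)-\sum_{f=1}^M\hat z_f^{*}\,\Gamma_f(c)\,\hat z_f+o(|z|^2), \tag{5}$$

with Hermitian matrices $\Gamma_f(c)$. We call the sources **coloured at $c$** if no non-zero real vector $b$ satisfies

$$\Gamma_1(c)b=\dots=\Gamma_M(c)b.$$

Theorem 3 shows that if this holds for a dense set of $c$, then a $C^4$ diffeomorphism whose output has shared random phases is affine. The problem is thereby reduced to a linear one.

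### 2.4. Estimation and reliability

These results suggest a separation criterion: the output should be indistinguishable from its phase-randomized surrogate (Theiler et al., 1992).

Let $\phi$ be the unit-norm feature map of a Gaussian kernel on the space of windows, and let $\bar\phi(y)$ be its average over all rotations of the individual phases of $y$. Given windows $x_1,\dots,x_T$, define

$$C_T(g)=\Big\|\frac1T\sum_{t=1}^T(\phi-\bar\phi)(g(x_t))\Big\|^2. \tag{6}$$

Assume the identifiability conditions of Section 2.2, a compact class of candidates containing a solution, and stationary ergodic windows whose phases are also independent across windows. Theorem 4 shows that minimizing (6) is then consistent. The same statistic gives a confidence set for the unmixing which is valid for every $T$.

## 3. Examples

### 3.1. Gaussian coefficients with dependent variances

A standard time-frequency model takes the coefficients to be independent and zero-mean Gaussian given their variances $v_{j,f}$ (Vincent et al., 2009). They are circular for $1\le f\le M$ and real otherwise. Let the variances be positive, with finite means and otherwise *any* joint law. Then

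$$P(m,I)=E\Big\{w(m,v)\prod_{j}\prod_{f=1}^M v_{j,f}^{-1}e^{-I_{j,f}/v_{j,f}}\Big\},$$

where $w$ is proportional to the Gaussian density of $m$.

As a function of $I$ and the squared entries of $m$, this is a Laplace transform which is finite on the positive orthant. Hence it is positive and analytic there. By uniqueness of Laplace transforms,

$$\partial P/\partial I_{i,f}=\kappa\,\partial P/\partial I_{j,f'}$$

holds on a non-empty open set if and only if $v_{j,f'}=\kappa v_{i,f}$ almost surely.

Thus, every $C^2$ mixture is identifiable up to order, scale and offset, among all finite-variance random-phase alternatives, provided that

1. at most one source has $v_{j,1}=\dots=v_{j,M}$ almost surely, and
2. no two sources have $v_{j,f}=\kappa v_{i,f}$ almost surely for all $1\le f\le M$, with a non-random $\kappa$.

For example, take $v_{j,f}=\sigma_j^2S_f$ with a common non-flat spectrum $S$. These are spectrally identical amplitude-modulated rhythms, the case for which Fourier-ICA was designed. They are identifiable under nonlinear mixing however dependent their envelopes are, as long as no ratio $\sigma_i/\sigma_j$ with $i\ne j$ is constant.

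### 3.2. Complex mixing followed by a nonlinearity

Now let the vectors $\hat s_f$ be conditionally independent zero-mean Gaussians, circular or real as above. Let their covariance matrices $\Sigma_f$ be random, with eigenvalues bounded below by a positive constant. An example is

$$\Sigma_f=A_f\,\mathrm{diag}(v_f)\,A_f^*+\sigma^2\,\mathrm{Id},$$

where the complex matrices $A_f$ describe the gains and delays of any number of generators.

The density is smooth and positive, and the phases are shared random phases. The matrix $\Gamma_f(c)$ is an average of $\Sigma_f^{-1}$ with positive weights that do not depend on $f$.

Suppose that $\Sigma_f-\Sigma_{f'}$ is almost surely positive definite for one fixed pair $1\le f,f'\le M$, as when power falls with frequency in every direction. Then $\Gamma_{f'}(c)-\Gamma_f(c)$ is positive definite for every $c$, and Theorem 3 applies.

### 3.3. Counterexamples

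Two white sources cannot be allowed in general. Take $n=2$ and a standard Gaussian window. Let $h$ rotate each point $c\in\mathbb R^2$ by an angle $\rho(|c|^2)$, as in Hyvärinen and Pajunen (1999). This map preserves norms and Lebesgue measure, so it preserves the law of the window. With $\rho(a)=a$ it is analytic and nonlinear.

Nor can "nowhere white" be weakened to "not white" for merely smooth maps. Multiply the same Gaussian density by

$$1+\varepsilon\,\chi(|s|^2)\sum_{j=1}^2(I_{j,1}-I_{j,2}),$$

where $\chi\ge0$ is a non-zero smooth function supported in $(0,1)$. For small $\varepsilon>0$ this is a positive random-phase density, and neither source has a flat mean spectrum. Yet it is preserved by the rotation above whenever $\rho$ is smooth and vanishes on $[0,1]$.

## 4. General discussion

We showed that, under the stated regularity and colour conditions, random phases determine a nonlinear mixture without any parametric model of the magnitudes.

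The closest earlier work is on nonlinear ICA with temporal structure (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023), which assumes mutually independent source processes. We borrow from it the device of comparing two time points to remove the Jacobian determinant. The new step is to do this at time-symmetric windows, where phase symmetry supplies the structure otherwise obtained from independence.

Other nonlinear results allow dependence of particular kinds. They use observed auxiliary variables (Khemakhem et al., 2020), finitely many hidden states (Hälvä and Hyvärinen, 2020), conditional independence given the past (Yao et al., 2022), or Gaussian mixtures with piecewise affine mixing (Kivva et al., 2022). General dependencies have been studied for linear mixing (Hyvärinen and Hurri, 2004; Ribot et al., 2025; Xu et al., 2026). Duarte et al. (2012) removed sensorwise distortions by exploiting empty frequency bands, which our model does not have. Shared phase randomization was introduced for testing nonlinearity by Prichard and Theiler (1994).

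The results have limits. Exact phase randomness makes a window circularly stationary, so it is an idealization for windows cut from a continuous recording. We do not treat noise added after the nonlinearity, or laws without a density. We also do not classify all solutions when several sources are white. Efficient optimization of (6), and its performance on MEG data, remain to be studied.

## A. Mathematical analysis of the random-phase model

### A.1. Expansion at time-symmetric windows

Throughout this subsection, $s$ follows the random-phase model, $h$ is a $C^2$ diffeomorphism of $\mathbb R^n$ with Jacobian matrix $J$, and $y=h(s)$ has random phases. The density $p'$ of $y$ is given by

$$p(s)=p'(h(s))\prod_\tau|\det J(s(\tau))|. \tag{7}$$

If $s$ and $h(s)$ are both regular, then $p'$ is $C^1$ near $h(s)$. By invariance, it is locally a $C^1$ function $P'$ of the real coefficients and energies of the output.

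Call a window *even* if $s(-\tau)=s(\tau)$ and *odd* if $s(-\tau)=-s(\tau)$. Even windows are exactly those whose Fourier coefficients are all real. Consequently, the map $s\mapsto(m,I)$ from regular even windows to $\mathcal D$ is open and onto. No information about $P$ is lost by looking only at even windows.

Call an even window *good* if both $s$ and $h(s)$ are regular. Since $h$ induces a homeomorphism of the space of even windows, the good windows are open and dense in that space.

An odd window $z$ is determined by the free values $z(1),\dots,z(M)$. Its coefficients at $f=0$ and $f=N/2$ vanish, and

$$\hat z_{j,f}=-i\sum_{\tau=1}^M S_{\tau f}\,z_j(\tau),\qquad S_{\tau f}=\frac{2}{\sqrt N}\sin(\omega_f\tau).$$

By Parseval's identity, the $M\times M$ matrix $S$ is orthogonal. For $L\in\mathbb R^M$, put $D_L=S\,\mathrm{diag}(L)\,S^T$, that is,

$$D_L(\tau,\tau')=\frac4N\sum_{f=1}^M L_f\sin(\omega_f\tau)\sin(\omega_f\tau'). \tag{8}$$

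Adding a constant vector to $L$ does not change the off-diagonal entries of $D_L$.

**Lemma 1.** *Let $s$ be good, with $p(s)>0$. Put $L_{j,f}=\partial\log P/\partial I_{j,f}$ at $s$, and define $L'_{k,f}$ likewise from $P'$ at $h(s)$. Then, for all $j,k$ and all distinct $\tau,\tau'\in\{1,\dots,M\}$,*

$$[J(s(\tau'))^{-1}]_{jk}\;D_{L_j}(\tau,\tau')=J_{kj}(s(\tau))\;D_{L'_k}(\tau,\tau'). \tag{9}$$

PROOF. Let $z$ be odd. The coefficients of $s$ are real and those of $z$ are imaginary, so $I_{j,f}(s+z)=I_{j,f}(s)+|\hat z_{j,f}|^2$. Hence

$$\log p(s+z)=\log p(s)+\sum_{j,f}L_{j,f}|\hat z_{j,f}|^2+o(|z|^2). \tag{10}$$

Next, $h(s+z)=h(s)+u+q+o(|z|^2)$, where

$$u(\tau)=J(s(\tau))z(\tau),\qquad q(\tau)=\tfrac12\nabla^2h(s(\tau))[z(\tau),z(\tau)].$$

The window $u$ is odd and $q$ is even. Thus, the real coefficients and energies of the output also change only at second order, and

$$\log p'(h(s+z))=\log p'(h(s))+\sum_{k,f}L'_{k,f}|\hat u_{k,f}|^2+\Lambda(q)+o(|z|^2) \tag{11}$$

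for a linear functional $\Lambda$.

Let $\Psi(z)$ be the left-hand side of (10) minus that of (11). By (7), $\Psi$ is a sum of functions each depending on only one of $z(1),\dots,z(M)$. The same is true of $\Lambda(q)$.

Take odd windows $z_1,z_2$ supported on $\pm\tau$ and $\pm\tau'$, respectively. Then

$$\Psi(\varepsilon z_1+\varepsilon z_2)-\Psi(\varepsilon z_1)-\Psi(\varepsilon z_2)+\Psi(0)=0.$$

Insert (10) and (11), divide by $2\varepsilon^2$, and let $\varepsilon\to0$. Since $z_1(\tau)$ and $z_2(\tau')$ are arbitrary,

$$\mathrm{diag}_j\big(D_{L_j}(\tau,\tau')\big)=J(s(\tau))^T\,\mathrm{diag}_k\big(D_{L'_k}(\tau,\tau')\big)\,J(s(\tau')).$$

Multiplying from the right by $J(s(\tau'))^{-1}$ and taking entry $(j,k)$ gives (9). ∎

### A.2. Coloured sources: proof of linearity

The vectors $L_j$ and $L'_k$ depend on the window in an unknown way. However, (9) is linear in them, and its coefficients depend only on $h$. This leads to the main result.

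**Theorem 1.** *Assume the following:*

1. *The sources follow the random-phase model, with $N\ge10$.*
2. *The map $h$ is a $C^2$ diffeomorphism of $\mathbb R^n$.*
3. *The window $y=h(s)$ has random phases.*

*Then:*

*(a) If source $j$ is nowhere white, the $j$-th component of $h^{-1}$ is affine. If $h$ is real-analytic, it is enough that source $j$ is not white.*

*(b) Suppose also that $s$ and $y$ have finite variances. Then $h$ is affine in each of the following cases:*

- *(i) $h$ is real-analytic and at most one source is white;*
- *(ii) $P>0$ on $\mathcal D$ and at least $n-1$ sources are nowhere white.*

PROOF. We need a property of the matrices in (8).

**Lemma 2.** *Let $N\ge10$. The vector $L$ is constant if either*

- *$D_L(\tau,1)=0$ for $2\le\tau\le M$, or*
- *$D_L(\tau,\tau')=0$ for all distinct $\tau,\tau'\in\{2,\dots,M\}$.*

*Proof of Lemma 2.* In the first case, the first coordinate vector is an eigenvector of $D_L$. Hence $(S_{1f})_f$ is an eigenvector of $\mathrm{diag}(L)$. All its entries are non-zero, because $0<\omega_f<\pi$. So $L$ is constant.

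In the second case, use (8) to define $D_L$ for all integer arguments. The identity

$$\sin(\tau\omega)\sin\omega=\sin((\tau+2)\omega)\sin3\omega-\sin((\tau+3)\omega)\sin2\omega$$

gives

$$D_L(\tau,1)=D_L(\tau+2,3)-D_L(\tau+3,2). \tag{12}$$

Let $2\le\tau\le M$. Since $M\le N-6$, we have $4\le\tau+2\le N-4$ and $5\le\tau+3\le N-3$. Replacing an argument $a$ by $N-a$ only changes the sign of $D_L$, and the argument $N/2$ gives zero. Thus, each term on the right of (12) is zero or is, up to sign, an entry assumed to vanish. The first case now applies, and the lemma follows.

*Part (a).* Suppose that the $j$-th component of $h^{-1}$ is not affine. Then, for some $k$, the function $\alpha(c)=[J(c)^{-1}]_{jk}$ is not constant on $\mathbb R^n$. Put $\beta(c)=J_{kj}(c)$. For any even window $s$, consider the linear system

$$\alpha(s(\tau'))\,D_L(\tau,\tau')=\beta(s(\tau))\,D_{L'}(\tau,\tau'),\qquad 1\le\tau\ne\tau'\le M, \tag{13}$$

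whose unknowns $L,L'$ are vectors in $\mathbb R^M$ modulo constant vectors.

We claim that there is a non-empty open set $U$ of even windows on which (13) forces $L$ to be constant. We also claim that $U$ can be taken dense if $h$ is analytic.

If $\beta$ vanishes identically, take $U=\{s:\alpha(s(1))\ne0\}$. The equations with $\tau'=1$ and Lemma 2 give the claim.

Otherwise, choose $c$ with $\beta(c)\neq0$, and then $c'$ with $\alpha(c')\ne\alpha(c)$. Let $s^*$ equal $c'$ at times $\pm1$ and $c$ at all other times. Consider a solution of (13) at $s^*$.

The equations with $\tau,\tau'\ge2$ and Lemma 2 show that $\alpha(c)L-\beta(c)L'$ is constant. The equations with $\tau'=1$ then give

$$\alpha(c')D_L(\tau,1)=\beta(c)D_{L'}(\tau,1)=\alpha(c)D_L(\tau,1),\qquad 2\le\tau\le M.$$

Hence $D_L(\tau,1)=0$, and $L$ is constant by Lemma 2. Since $\beta(c)\neq0$, so is $L'$.

Thus, the system has full column rank at $s^*$, and one of its maximal minors is non-zero there. Let $U$ be the set where this minor is non-zero. The minor is continuous in $s$, and analytic if $h$ is analytic. This proves the claim. Note that $s^*$ served only to compute a rank, so it need not be regular or have positive density.

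Now let $s\in U$ be good. If $p(s)>0$, Lemma 1 shows that $(L_j,L'_k)$ solves (13), so (4) holds at $s$. If $p(s)=0$, then $P$ has a minimum there, so (4) holds with all terms zero.

The good windows in $U$ map onto a non-empty open subset of $\mathcal D$. Hence source $j$ is not nowhere white. If $h$ is analytic, that subset is dense, and by continuity source $j$ is white. This proves (a).

*Part (b).* By (a), after reordering, $r=(s_1,\dots,s_{n-1})$ is an affine function of $y$. Its linear part has rank $n-1$, so we can choose a component $v$ of $y$ such that $(r,v)$ is an invertible affine function of $y$. Write $u=s_n$. Then

$$v(\tau)=\eta(r(\tau),u(\tau)),$$

and $(r,u)\mapsto(r,\eta(r,u))$ is a diffeomorphism of $\mathbb R^n$. Changing the sign of $v$ if necessary, each $\eta(r,\cdot)$ is an increasing bijection of $\mathbb R$. It suffices to prove that $\eta$ is affine.

Let $R_\theta$ multiply the coefficients at $f=1,\dots,M$ by $e^{i\theta}$ and leave the real coefficients unchanged. This is an orthogonal operator on $\mathbb R^N$ which fixes constants. Applied to all components, it commutes with instantaneous affine maps. Therefore

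$$(R_\theta r,R_\theta u)\overset{d}{=}(r,u),\qquad (R_\theta r,R_\theta v)\overset{d}{=}(r,v),\qquad \langle R_\theta u,R_\theta v\rangle=\langle u,v\rangle. \tag{14}$$

We now use the convex-duality criterion for optimal couplings (Knott and Smith, 1984), in a form which we prove directly. Put $\psi(r,u)=\int_0^u\eta(r,a)\,da$, and let $\psi^*(r,\cdot)$ be its convex conjugate in the last variable. For any three windows, define

$$G(r,u,v)=\sum_\tau\psi(r(\tau),u(\tau))+\sum_\tau\psi^*(r(\tau),v(\tau))-\langle u,v\rangle.$$

By Young's inequality, $G\ge0$, with equality exactly when $v(\tau)=\eta(r(\tau),u(\tau))$ for all $\tau$. In particular, $G=0$ for our random windows.

The event $\{|r|\le K\}$ is unchanged by $R_\theta$. On this event all three terms of $G$ are integrable. Indeed, at each time,

$$|\psi(r,u)|\le|u|\,\big(|\eta(r,0)|+|v|\big),\qquad \psi^*(r,v)=uv-\psi(r,u),$$

and $\eta(r,0)$ is bounded there. Applying (14) to the three terms separately gives

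$$E\{1_{|r|\le K}\,G(R_\theta r,R_\theta u,R_\theta v)\}=E\{1_{|r|\le K}\,G(r,u,v)\}=0.$$

As $K$ is arbitrary, $\eta(R_\theta s)=R_\theta\,\eta(s)$ almost surely, for each $\theta$. By continuity, this holds for every $s$ in the support of the law.

Let $H$ be the derivative of $R_\theta$ at $\theta=0$. It is a non-zero antisymmetric matrix, so $H_{\tau\tau'}\ne0$ for some $\tau\ne\tau'$. Differentiating in $\theta$ gives

$$\nabla\eta(s(\tau))\cdot\sum_{a}H_{\tau a}\,s(a)=\sum_aH_{\tau a}\,\eta(s(a)).$$

In the interior of the support we may also differentiate with respect to $s(\tau')$, which yields

$$\nabla\eta(s(\tau))=\nabla\eta(s(\tau')).$$

In case (ii) the support is the whole space, so $\nabla\eta$ is constant. In case (i) the support has non-empty interior, because $p$ is continuous on the regular windows. Then $\nabla\eta$ is constant on an open set, and hence everywhere by analyticity. ∎

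### A.3. The remaining linear indeterminacy

**Theorem 2.** *Assume that the sources follow the random-phase model. There is an invertible affine map $h(c)=Bc+b$ whose output has random phases, with $B$ not a scaled permutation matrix, if and only if some two sources form a spherical pair.*

PROOF. Suppose that $i,j$ form a spherical pair. Replace $(s_i,s_j)$ by the rotation of $(\sqrt\kappa\,s_i,s_j)$ through $\pi/4$. Then $\kappa I_{i,f}+I_{j,f}$ is the sum of the two new energies, and $m$ is a linear function of the new real coefficients. The new density therefore has the form (3).

Conversely, suppose that such a map exists. In (11) we now have $q=0$, and the Jacobian factor in (7) is constant. So the quadratic forms in (10) and (11) coincide. The coefficients of an odd window at $f=1,\dots,M$ are arbitrary imaginary numbers. Thus, at every good window with positive density,

$$\mathrm{diag}_j(L_{j,f})=B^T\mathrm{diag}_k(L'_{k,f})\,B,$$

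or equivalently

$$L_{j,f}\,(B^{-1})_{jk}=B_{kj}\,L'_{k,f}\qquad\text{for all }j,k,f. \tag{15}$$

Some row $k$ of $B$ has at least two non-zero entries. Since $\sum_iB_{ki}(B^{-1})_{ik}=1$, we can choose $i$ with $B_{ki}(B^{-1})_{ik}\neq0$, and then $j\ne i$ with $B_{kj}\ne0$. Eliminating $L'_{k,f}$ from (15) gives

$$\frac{\partial P}{\partial I_{i,f}}=\kappa\,\frac{\partial P}{\partial I_{j,f}},\qquad \kappa=\frac{B_{ki}(B^{-1})_{jk}}{B_{kj}(B^{-1})_{ik}}.$$

This also holds where $P=0$, and so on all of $\mathcal D$ by continuity. Hence $P$ is constant in the direction $(1,-\kappa)$ of each plane $(I_{i,f},I_{j,f})$.

If $\kappa\le0$, rays in this direction never leave $\mathcal D$, so $P$ has infinite integral. This is impossible, because Lebesgue measure on windows is proportional to $dm\,dI$ times the uniform measure on the phases. Thus $\kappa>0$, and the pair is spherical. ∎

### A.4. Shared phases

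**Theorem 3.** *Assume the following:*

1. *$N\ge10$, and $s$ has a density which is positive and $C^3$ near every constant window.*
2. *The map $h$ is a $C^4$ diffeomorphism of $\mathbb R^n$, and both $s$ and $h(s)$ have shared random phases.*
3. *The sources are coloured at a dense set of points $c$. If $h$ is real-analytic, one point suffices.*

*Then $h$ is affine.*

PROOF. Put $\gamma=h^{-1}$ and $\ell=\log|\det\nabla\gamma|$, so that

$$\log p'(y)=\log p(\gamma(y))+\sum_\tau\ell(y(\tau)). \tag{16}$$

Fix a point $c$ at which the sources are coloured. Call a residue $f$ modulo $N$ *proper* if $2f\not\equiv0$. At most two residues are not proper. Write $e_f(\tau)=e^{i\omega_f\tau}$, and extend all derivatives complex-multilinearly.

Put $\Gamma_{-f}=\Gamma_f^T$. By (5), the Hessian of $\log p$ at $c$ takes the value $-N\,a^T\Gamma_f(c)\,b$ on the pair $(ae_{-f},be_f)$, for every proper $f$.

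Rotating all phases by $\pi$ fixes the constant windows and negates the components at proper frequencies. Hence the third derivatives of $\log p$ and $\log p'$ at constant windows vanish along these components.

Differentiate (16) at the constant window $h(c)$ along $a_1e_{f_1}$, $a_2e_{f_2}$ and $a_3e_{f_3}$. Here the $a_r$ are fixed real vectors, and the $f_r$ are proper with $f_1+f_2+f_3\equiv0$. The terms containing third derivatives of $\gamma$ or $\ell$ do not depend on the frequencies, because $e_{f_1}e_{f_2}e_{f_3}=1$. The chain rule therefore gives

$$\varphi_1(f_1)+\varphi_2(f_2)+\varphi_3(f_3)=\text{const}, \tag{17}$$

where

$$\varphi_1(f)=(\nabla\gamma\,a_1)^T\,\Gamma_{-f}(c)\,\nabla^2\gamma[a_2,a_3],$$

and $\varphi_2,\varphi_3$ are defined cyclically. All derivatives of $\gamma$ are taken at $h(c)$.

Let $f$ and $f+d$ be proper. Comparing two triples with the same third frequency gives

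$$\varphi_1(f+d)-\varphi_1(f)=\varphi_2(f'+d)-\varphi_2(f')$$

whenever $f'$, $f'+d$ and $f+f'+d$ are proper. For two given values of $f$, these restrictions exclude at most eight values of $f'$. Since $N\ge10$, a common $f'$ exists. So the left-hand side is a function $\Delta(d)$ of $d$ alone.

Choosing $f$ with $f$, $f+d$ and $f+d+d'$ proper shows that $\Delta(d+d')=\Delta(d)+\Delta(d')$. Hence $N\Delta(d)=\Delta(0)=0$, and $\varphi_1$ is constant.

Since $a_1$ is arbitrary and $\nabla\gamma$ is invertible, the vector $\Gamma_f(c)\nabla^2\gamma[a_2,a_3]$ does not depend on $f$. The sources are coloured at $c$, so $\nabla^2\gamma(h(c))=0$.

If this holds for a dense set of $c$, then $\gamma$ is affine by continuity. Being coloured at $c$ is an open condition, so one such point suffices when $\gamma$ is analytic. ∎

### A.5. Consistency and confidence sets

Call $g$ *separating* if $g\circ F$ only reorders, rescales and shifts the coordinates.

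**Theorem 4.** *Assume the following:*

1. *The source windows form a stationary ergodic sequence, and each follows the random-phase model with $N\ge10$. Given the real coefficients and energies of all windows, all the phases are independent and uniform.*
2. *There is no spherical pair.*
3. *The class $\mathcal G$ of candidates is compact under locally uniform convergence and contains a separating map $g_0$. For each $g\in\mathcal G$, the map $h=g\circ F$ is a $C^2$ diffeomorphism, the variances are finite, and case (i) or (ii) of Theorem 1(b) holds.*

*For $0<\delta<1$, put $\mathcal S_T=\{g\in\mathcal G: C_T(g)\le1/(\delta T)\}$.*

*Then $g_0\in\mathcal S_T$ with probability at least $1-\delta$, for every $T$. Almost surely, every neighbourhood of the set of separating maps in $\mathcal G$ eventually contains $\mathcal S_T$ and all minimizers of $C_T$.*

PROOF. Condition on all real coefficients and energies. At $g_0$, the summands in (6) are then independent and centred, with second moments at most one. Hence $E\{C_T(g_0)\}\le1/T$, and Markov's inequality gives the first claim.

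The map $g\mapsto(\phi-\bar\phi)(g(x_t))$ is a bounded random element of the separable Banach space of continuous functions from $\mathcal G$ to the feature space. By the ergodic theorem in that space, $C_T$ converges almost surely and uniformly to the continuous function

$$C(g)=\|E\{\phi(g(x))\}-E\{\bar\phi(g(x))\}\|^2.$$

The mean of the Gaussian feature map determines a probability law (see Gretton et al., 2012). Thus $C(g)=0$ exactly when $g(x)$ has the same law as its phase-randomized surrogate, that is, when it has random phases. By Theorems 1 and 2, this happens exactly when $g$ is separating.

By compactness, $C$ is bounded away from zero outside any open neighbourhood of the separating maps. The second claim now follows from uniform convergence. ∎
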